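# Multi-modal contrastive learning adapts to intrinsic dimensions without alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Gui, Ma and Ma (2025) states that CLIP with an optimized temperature adapts to the intrinsic dimension of the data, provided that the two modalities can be aligned perfectly. We prove dimension adaptation without alignment. We keep their loss, their similarity and their class of all measurable encoders, but work with exact global minimizers and with Hausdorff dimension.

Suppose that the modalities interact through latent variables on compact $k$-manifolds, with a smooth positive density ratio. For a generic ratio and every output dimension $d$, a minimizer exists at a positive temperature, is unique up to linear maps, and has dimension exactly $\min\{d,k\}$. It is exactly sufficient once $d\ge k+1$, although the loss never reaches its mutual information bound. The thresholds $k$ and $k+1$ are sharp. For every ratio, generic or not, we identify the learned dimension at large $d$ and characterize when the temperature is forced to zero.

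## 1 Introduction

Paired measurements, such as an image and its caption, contain information common to both modalities and information private to each. CLIP (Radford et al., 2021) tries to extract the common part by training two encoders $f,g$ with values in $\mathbb R^d$, together with a temperature $\tau>0$. The user chooses $d$ without knowing the dimension of the common part. *Does the loss find that dimension, and how large must $d$ be?*

For a random pair $(X,Y)$ and an independent copy $(\tilde X,\tilde Y)$, the population infoNCE loss is

$$
\mathcal L(f,g,\tau)=-\mathbb E\log\frac{e^{\sigma(f(X),g(Y))/\tau}}{\mathbb E_{\tilde Y}e^{\sigma(f(X),g(\tilde Y))/\tau}}
-\mathbb E\log\frac{e^{\sigma(f(X),g(Y))/\tau}}{\mathbb E_{\tilde X}e^{\sigma(f(\tilde X),g(Y))/\tau}}. \tag{1}
$$

As in Gui et al. (2025), the similarity is

$$
\sigma(f(x),g(y))=\frac{\langle f(x),g(y)\rangle}{\mathbb E\|f(X)\|\,\mathbb E\|g(Y)\|},
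$$

and $(f,g)$ ranges over the class $\mathcal H$ of all measurable pairs with finite, nonzero expected norms.

### 1.1 A motivating example: exact alignment hides the dimension

Gui et al. (2025) start from $X=(Z,\xi)$ and $Y=(Z,\xi')$, where $Z\in\mathbb R^{k^*}$, $\xi$ and $\xi'$ are independent standard Gaussian vectors of positive dimensions. Their trained networks have estimated dimension close to $k^*$. Their Theorem 2 accounts for this under the assumption $\mathcal V(\mathcal H)\neq\varnothing$, which asks for perfectly aligned encoders of maximal mutual information.

Their Definition 3 measures dimension by factorizations $f=\phi\circ h$ with $\phi$ measurable and injective: it is the least linear dimension of the range of $h$. This notion is not geometric, and in their example it cannot be replaced by one that is.

**Proposition 1.**

1. In the sense just described, every measurable encoder has dimension at most one.
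2. In the Gaussian example, the set of joint laws of $(f(X),g(Y))$, for $(f,g)\in\mathcal H$, does not depend on $k^*$.

The loss depends only on this joint law. Hence no property of the laws of its minimizers over $\mathcal H$ can reveal $k^*$.

The picture changes when the two copies of $Z$ differ by smooth noise, however small. Optimality then forces the encoders to be smooth, and we can determine their dimension exactly.

### 1.2 What does existing theory leave open?

**Perspective from alignment.** Wang and Isola (2020) and Gui et al. (2025) describe minimizers when aligned encoders exist. If the joint law is equivalent to the product of its marginals, only constant encoders are aligned. Gui et al. pose the behavior of the optimized temperature outside their regime as an open problem.

**Perspective from approximate sufficiency.** Oko et al. (2025) and Lin and Mei (2025) bound the information lost by an encoder in terms of the excess loss $\mathcal L+2I(X;Y)$. This gives exact sufficiency when inner products can represent the pointwise mutual information. Typically they cannot, for any finite $d$. A small excess loss also does not determine the dimension, since finely quantized encoders have almost the same loss and dimension zero.

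### 1.3 Preview of results

**Theorem 1 (Informal).** Suppose that $X$ and $Y$ interact through $k$-dimensional latent variables with a generic smooth dependence. For every $d$, the loss has a global minimizer with $\tau>0$, and every global minimizer

1. discards all private features and has Hausdorff dimension $\min\{d,k\}$;
2. retains all of $I(X;Y)$ if $d\ge k+1$;
3. embeds the latent manifolds smoothly if $d\ge 2k+1$.

The contributions are as follows.

- Theorem 2 proves these statements, together with uniqueness of the minimizer up to linear maps.
- Theorem 3 drops genericity. The learned dimension never exceeds the rank of the Fisher information, and equals it for large $d$. The theorem also settles the temperature question in our model by a necessary and sufficient condition.
- Corollary 1 returns to the aligned setting through vanishing noise. The temperature tends to zero while the dimension stays equal to $k$.

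**Organization of paper.** Section 2 defines the model and the dimension. Section 3 states the theorems, and Section 4 shows that they are sharp. Sections 5 and 6 discuss related work and limitations. Proofs are in the appendix.

## 2 Latent variables and intrinsic dimension

### 2.1 Dependence without alignment

Let $\mathcal M_X,\mathcal M_Y$ be compact connected smooth submanifolds of Euclidean spaces, of dimensions $k_X,k_Y\ge1$. Boundaries and corners are allowed, so cubes are included.

Fix the marginals $P_X,P_Y$ and Borel maps defining latent variables $U=\zeta_X(X)\in\mathcal M_X$ and $V=\zeta_Y(Y)\in\mathcal M_Y$. Assume that their laws $\mu,\nu$ are equivalent to volume. Nothing else is required of $\zeta_X,\zeta_Y$ or of the private features.

**Definition 1.** Let $\mathcal P$ be the set of positive $p\in C^\infty(\mathcal M_X\times\mathcal M_Y)$ with $\int p(u,\cdot)\,d\nu=\int p(\cdot,v)\,d\mu=1$ for all $u,v$. Each $p\in\mathcal P$ defines the joint law

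$$
P_{X,Y}(dx,dy)=p(\zeta_X(x),\zeta_Y(y))\,P_X(dx)P_Y(dy).
$$

With the $C^\infty$ topology, $\mathcal P$ is an open subset of a closed affine subspace of a Fréchet space. It is therefore a Baire space. A subset is *residual* if it contains a countable intersection of open dense sets, and residual sets are dense.

### 2.2 Intrinsic dimension

**Definition 2.** The intrinsic dimension of an encoder is the Hausdorff dimension of its law:

$$
\mathrm{ID}(f)=\inf\{\dim_H B:\ B\text{ Borel},\ \mathbb P(f(X)\in B)=1\}.
$$

Some directions in $\mathcal M_X$ may be irrelevant to $Y$. To count the relevant ones, write $p_u=p(u,\cdot)$ and define the Fisher information and its largest rank by

$$
\mathcal I_X(u)[\xi,\xi]=\int\frac{(\partial_\xi p_u)^2}{p_u}\,d\nu,\qquad k_X^*=\max_u\operatorname{rank}\mathcal I_X(u),
$$

where $\xi$ is a tangent vector at $u$. Define $k_Y^*$ symmetrically.

## 3 Global minimizers and dimension adaptation

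### 3.1 Minimizers and their scores

A *minimizer* is a triple that attains the infimum of (1) over $\mathcal H\times(0,\infty)$. The loss depends only on the *score* $S(x,y)=\sigma(f(x),g(y))/\tau$. We write it as $\mathcal L_p(S)$, which makes sense for every $S\in L^1(P_X\otimes P_Y)$ and is unchanged by adding a constant to $S$.

Decompose

$$
S=c+a(x)+b(y)+\bar S(x,y),
$$

where $a,b$ are centered and $\bar S$ is centered in each variable. The *rank* of a kernel is the least number of terms in a representation $\sum_i F_i(x)G_i(y)$. For a shortest representation of $\bar S$, put $\operatorname{Col}\bar S=\operatorname{span}\{F_i\}$ and $\operatorname{Row}\bar S=\operatorname{span}\{G_i\}$.

**Definition 3.** Let $\mathcal S_d$ be the set of $S\in L^1$ such that either

- $\operatorname{rank}\bar S<d$; or
- $\operatorname{rank}\bar S=d$, $a\in\operatorname{Col}\bar S$ and $b\in\operatorname{Row}\bar S$.

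An *optimal score* is a minimizer of $\mathcal L_p$ over $\mathcal S_d$.

The class $\mathcal S_d$ contains the scores of all triples. Appendix B shows that optimal scores always exist and that their loss is the infimum of (1).

An encoder can hide arbitrary features in directions orthogonal to the other encoder. We call a minimizer *reduced* if $f(X)$ and $g(Y)$ span the same subspace. If they do not, projecting one onto the span of the other gives the same score at a strictly higher temperature. Thus minimizers of largest temperature, the analogue of those selected by Gui et al., are reduced. A shortest factorization of the score turns any minimizer into a reduced one.

### 3.2 CLIP adapts at every output dimension

**Theorem 2.** There is a residual set $\mathcal P_*\subset\mathcal P$ such that, for every $p\in\mathcal P_*$ and every $d\ge1$, a minimizer exists. Every minimizer $(f,g,\tau)$ satisfies $f(X)=\hat f(U)$ and $g(Y)=\hat g(V)$ almost surely, with $\hat f,\hat g$ smooth, and has the following properties.

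1. (**intrinsic dimension adaptation**) $\mathrm{ID}(f)=\min\{d,k_X\}$ and $\mathrm{ID}(g)=\min\{d,k_Y\}$. The differentials of $\hat f,\hat g$ have these ranks almost everywhere.
2. (**exact sufficiency**) If $d\ge k_X+1$, then $U$ is almost surely a function of $f(X)$, so $X\perp\!\!\!\perp Y\mid f(X)$. The same holds for $g$ with $k_Y$. If $d>\max\{k_X,k_Y\}$, then $I(f(X);g(Y))=I(X;Y)$.
3. (**embedding**) If $d\ge2k_X+1$, then $\hat f$ is a smooth embedding. The same holds for $\hat g$ with $k_Y$.
4. (**uniqueness**) The encoders of any other minimizer are $(Bf,\,cB^{-\top}g)$ for some $B\in GL_d$ and $c>0$.

For each fixed $d$, existence, the formulas for $\mathrm{ID}$ and item 3 hold on an open dense subset of $\mathcal P$.

For $p\in\mathcal P_*$, the minimal loss is strictly larger than $-2I(X;Y)$ at every $d$ (Appendix C.5). Item 2 is therefore beyond the reach of bounds in terms of the excess loss.

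### 3.3 All laws, and the limit of the temperature

**Theorem 3.** Let $p\in\mathcal P$ with $p\not\equiv1$. The following statements hold, as do their counterparts for $g$.

1. (**no excess dimension**) For every $d$, every reduced minimizer has $f(X)=\hat f(U)$ with $\hat f$ smooth, and $\mathrm{ID}(f)\le\min\{d,k_X^*\}$.
2. (**adaptation for large $d$**) There is $d_0(p)<\infty$ such that, for $d\ge d_0(p)$, every reduced minimizer has $\mathrm{ID}(f)=k_X^*$. If $u\mapsto p_u$ is injective and $\mathcal I_X$ is everywhere nonsingular, then $\hat f$ is also an embedding for these $d$.
3. (**temperature dichotomy**) For every $d$, either a minimizer exists, or $\tau_n\to0$ along every minimizing sequence. No minimizer exists if and only if every optimal score satisfies
$$
\operatorname{rank}\bar S=d-1,\qquad a\notin\operatorname{Col}\bar S,\qquad b\notin\operatorname{Row}\bar S. \tag{2}
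$$

Under (2), one coordinate must represent both bias terms $a(x)$ and $b(y)$. It can do so only in the limit $(t+a)(t+b)/t-t\to a+b$, and this drives the temperature to zero. In that case the proof gives the rank and injectivity statements behind items 1 and 2 for the map $u\mapsto S(u,\cdot)$ of every optimal score.

### 3.4 The aligned setting as a limit

**Corollary 1.** Suppose $\mathcal M_X=\mathcal M_Y$ has dimension $k$, $\mu=\nu$, and $d\ge\max\{k,2\}$. There are sequences $p_n\in\mathcal P_*$ with $\mathbb E_{p_n}\|U-V\|^2\to0$. Along any such sequence, all minimizers satisfy $\mathrm{ID}(f_n)=\mathrm{ID}(g_n)=k$, $\tau_n\to0$, and

$$
\mathbb E\big[\sigma(f_n(X),g_n(\tilde Y))-\sigma(f_n(X),g_n(Y))\big]_+=O\big(\tau_n\log(1/\tau_n)\big).
$$

The example of Section 1.1 is such a limit: apply the normal distribution function to each shared coordinate and take $\mathcal M_X=[0,1]^{k^*}$. The corollary recovers the dimension, the vanishing temperature, and the domination of negative pairs by positive pairs observed by Gui et al.

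## 4 Sharpness and examples

The condition $d\ge k_X$ is plainly necessary for $\mathrm{ID}(f)=k_X$. The next result addresses the sufficiency threshold and the role of genericity.

**Proposition 2.**

1. If $\mathcal M_X$ has no boundary, $p\in\mathcal P_*$ and $d\le k_X$, then no minimizer satisfies $X\perp\!\!\!\perp Y\mid f(X)$.
2. For every $k\ge2$ and every even $d$, there is a law on two $k$-tori, with $u\mapsto p_u$ injective and $\mathcal I_X$ nonsingular, whose minimizers exist and all have $\mathrm{ID}(f)=1$.
3. If $(U,V)$ has Lebesgue density proportional to $e^{\langle u,v\rangle}$ on $[0,1]^k\times[0,1]^k$ and $d=k+1$, then no minimizer exists.

By item 2, genericity cannot be removed from Theorem 2, and $d_0(p)$ cannot be bounded in terms of $k$. By item 3, both cases of the temperature dichotomy occur.

## 5 Related work

The question, the loss and the function class come from Gui et al. (2025). Identifiability results for contrastive learning commonly use a conditional law matched to the similarity (Zimmermann et al., 2021), or an exactly shared block of known dimension (von Kügelgen et al., 2021; Daunhawer et al., 2023). We assume neither.

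More recently, Stuart and Wolf (2026) prove universal approximation for CLIP, and Li et al. (2026) bound the approximation error of finite-dimensional scores. Gulati et al. (2026) show that bilinear critics can need many more coordinates than the latent dimension before the infoNCE estimate saturates. Theorem 2 shows that the encoders are nevertheless generically sufficient with $k+1$ coordinates. Koromilas et al. (2026) bound the dimension of an encoder that is assumed Lipschitz, whereas our regularity follows from optimality.

Several ingredients are borrowed.

- Lemma 3 is a form of the known variational decomposition of infoNCE (Poole et al., 2019; Gui et al., 2025).
- Lemma 5 is a nonlinear analogue of the alternating conditional expectation equations of Breiman and Friedman (1985).
- The threshold $2k+1$ for typical linear projections goes back to Whitney (1936). The threshold $k+1$ for almost sure injectivity is in Alberti et al. (2019) and Barański et al. (2020).
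- Deriving generic uniqueness and nondegeneracy from differentiability of a convex value function is standard; see Bolte et al. (2011).
- Theorem 3(2) parallels embedding by many eigenfunctions (Bates, 2014). Proposition 2(2) is an exact instance of feature suppression (Chen et al., 2021).

Projection theorems do not apply directly here, because the projection is selected by a nonconvex optimization problem. Lemmas 8 and 9 show that this selection is nondegenerate and can be made to avoid any prescribed null set.

## 6 Discussion

Geometric dimension adaptation needs no alignment and no constraint on the encoders. Generically, an output dimension equal to the latent dimension gives the right dimension, and one more coordinate gives sufficiency.

Our hypotheses do not contain the exactly aligned case, and Proposition 1 shows that the conclusion cannot extend to it. Corollary 1 reaches that case as a limit, but does not show that the positive-pair similarity becomes constant. Genericity is topological, and we give no quantitative stability for recovering $U$. Unbounded density ratios (including jointly Gaussian latent variables), cosine similarity and finite samples are not covered.

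## Appendix A. Preliminaries

### A.1 Notation and classical facts

We write $\mathbb E_0$ for expectation under $P_X\otimes P_Y$, and $\mathbb E_X,\mathbb E_Y$ for integration in one variable against its marginal. Put $\ell=\log p$ and $\ell_u=\ell(u,\cdot)$. Functions of $(u,v)$ are regarded as functions of $(x,y)$. Double centering satisfies $\|\bar S\|_1\le4\|S\|_1$. The symbol $\rightharpoonup$ denotes weak convergence in $L^1$.

**(F1) Biting lemma** (Ball and Murat, 1989). A bounded sequence in $L^1(\Omega;\mathbb R^N)$, on a probability space, has a subsequence $h_n$ with the following property. There are $h\in L^1$ and increasing sets $A_j$, of probability tending to one, such that $h_n\rightharpoonup h$ in $L^1(A_j)$ for every $j$.

**(F2) Alexandrov's theorem** (Rockafellar and Wets, 1998, Theorem 13.51). Let $J$ be finite and convex on an open convex subset of Euclidean space. On a set $E$ of full measure, $J$ is differentiable and $\nabla J|_E$ is differentiable relative to $E$, with a symmetric positive semidefinite derivative.

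**(F3) Sard–Federer theorem** (Federer, 1969, Theorem 3.4.3). Let a map be $C^s$ on an open subset of $\mathbb R^k$, and let $j<k$. The image of the points where its rank is at most $j$ has zero Hausdorff measure in dimension $j+(k-j)/s$.

### A.2 Dimension and rank

**Lemma 1.** If $f(X)=\hat f(U)$ with $\hat f$ smooth, then $\mathrm{ID}(f)=\max_u\operatorname{rank}D\hat f(u)$.

*Proof.* Call the maximum $j$. The upper bound follows from (F3) with $s\to\infty$, or from Lipschitz continuity if $j=k_X$. Near some interior point, $\hat f$ has constant rank $j$, so it is a submersion onto a $j$-dimensional submanifold. By Fubini's theorem, every set carrying the law of $\hat f(U)$ has positive $j$-dimensional measure. ∎

**Lemma 2.** Let $r=\operatorname{rank}\bar S<\infty$, $i_a=\mathbf 1\{a\notin\operatorname{Col}\bar S\}$ and $i_b=\mathbf 1\{b\notin\operatorname{Row}\bar S\}$.

1. $S\in\mathcal S_d$ if and only if $S$ is both a kernel of rank at most $d$ plus a function of $y$, and such a kernel plus a function of $x$.
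2. The least rank of $S+t$ over $t\in\mathbb R$ is $r+i_a+i_b$. If $i_a=i_b=0$, exactly one $t$ attains it.

*Proof.* The first representation in item 1 exists exactly when $S-\mathbb E_XS=\bar S+a$ has rank at most $d$. This rank is $r+i_a$, because $1\notin\operatorname{Row}\bar S$. Item 1 follows by symmetry.

For item 2, write $\bar S=\langle F,G\rangle$ with $r$ coordinates. Write $a=\langle F,w\rangle+a'$ and $b=\langle z,G\rangle+b'$, taking $a'=0$ if $i_a=0$ and $b'=0$ if $i_b=0$. For a constant $c'$,

$$
S=\langle F+z,G+w\rangle+c'+a'+b'. \tag{3}
$$

The coordinates of $F+z$, the constant $1$, and $a'$ (if nonzero) are linearly independent, and likewise in $y$. Hence

$$
\operatorname{rank}(S+t)=r+\operatorname{rank}\begin{pmatrix}c'+t&i_b\\ i_a&0\end{pmatrix}.\qquad∎
$$

The rank of a finite-rank kernel $K$ is the largest rank of a matrix $(\mathbb E_0[K\phi_i\chi_j])_{ij}$ with bounded $\phi_i(x),\chi_j(y)$. In particular, rank cannot increase in a weak limit.

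## Appendix B. Properties of the infoNCE loss

### B.1 A decomposition

Let $\alpha_S=\log\mathbb E_Ye^S$ and $\beta_S=\log\mathbb E_Xe^S$. Then

$$
\mathcal L_p(S)=-2\mathbb E_0[pS]+\mathbb E\alpha_S+\mathbb E\beta_S, \tag{4}
$$

which is affine in $p$. Put $D_p(S)=\mathcal L_p(S)+2\mathbb E_0[p\ell]$ and $\psi(t)=e^{-t}-1+t$. The function $\psi$ is nonnegative and strictly convex, and $\psi(t)\ge\psi(|t|)\ge|t|-1$.

**Lemma 3.** We have

$$
D_p(S)=\min_{\alpha(x),\,\beta(y)\in L^1}\mathbb E_0\big[p\,\psi(\ell-S+\alpha)+p\,\psi(\ell-S+\beta)\big]. \tag{5}
$$

When finite, the minimum is attained at $(\alpha_S,\beta_S)$. With $c_p=\min p$ and $C=\|\ell\|_\infty+1+D_p(S)/c_p$, it follows that:

1. $D_p(S)\ge c_p\,\psi(\|\bar S-\bar\ell\|_1/4)$, and $D_p(S)=0$ if and only if $S-\ell$ is constant.
2. $\|S-\alpha_S\|_1\le C$, $\|S-\beta_S\|_1\le C$ and $\|S-\mathbb E_0S\|_1\le4C$.

*Proof.* Integrating the first term of (5) in $y$ gives $e^{\alpha_S-\alpha}-1+\alpha+\mathbb E_Y[p(\ell-S)]$, which is smallest at $\alpha=\alpha_S$. Treating the second term in the same way proves (5).

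The inequality in item 1 follows from Jensen's inequality and double centering. If $D_p(S)=0$, then $S-\ell=\alpha_S(x)=\beta_S(y)$, so it is constant. The converse is immediate.

The first two bounds in item 2 follow from $\psi(t)\ge|t|-1$. They give $\|S-\mathbb E_YS\|_1\le2C$ and $\|S-\mathbb E_XS\|_1\le2C$. Applying $\mathbb E_Y$ in the latter and adding gives the third bound. ∎

### B.2 Existence and compactness of optimal scores

**Lemma 4.**

1. Let $S_n\in\mathcal S_d$ be bounded in $L^1$, with $D_p(S_n)\to D^*:=\inf_{\mathcal S_d}D_p$. There is an optimal score $S$ with $\bar S_n\rightharpoonup\bar S$ along a subsequence. If all $S_n$ have rank at most $d$, then $S$ can be taken of rank at most $d$. In particular, by Lemma 3(2), optimal scores exist.
2. If $p_n\to p$ uniformly in $\mathcal P$ and $S_n$ is optimal for $p_n$, then $\bar S_n\rightharpoonup\bar S$ along a subsequence, for some $S$ optimal for $p$.

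*Proof.* A kernel $K$ of rank at most $d$ has factors with $\|G_i\|_1\le1$ and $\|F_i\|_1\le\|K\|_1$. To see this, expand its rows in an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm one. By Lemma 2,

$$
S_n=\langle F_n,G_n\rangle+\mathbb E_XS_n=\langle F_n',G_n'\rangle+\mathbb E_YS_n,
$$

with $\mathbb R^d$-valued factors bounded in $L^1$. By Lemma 3, $\alpha_{S_n}$ and $\beta_{S_n}$ are bounded as well.

Apply (F1) to all these functions of $x$, and then to all these functions of $y$. We obtain increasing rectangles $R_j$ of probability tending to one. On each $R_j$ the products of factors converge weakly, because they are uniformly integrable and their integrals over subrectangles converge.

Thus $S_n\rightharpoonup S$ on each $R_j$, where $S$ inherits both representations. So $S\in\mathcal S_d$. If the $S_n$ have rank at most $d$, include their factors in the extraction; then $S$ has rank at most $d$.

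Let $\alpha,\beta$ be the limits of $\alpha_{S_n},\beta_{S_n}$. Let $\Theta_n$ and $\Theta$ be the integrands of (5) at $(S_n,\alpha_{S_n},\beta_{S_n})$ and $(S,\alpha,\beta)$. Nonnegative convex integral functionals are weakly lower semicontinuous, so

$$
\int_{R_j}\Theta\le\liminf_n\int_{R_j}\Theta_n\le D^*.
$$

Letting $j\to\infty$ and using (5) shows that $S$ is optimal and $\int\Theta=D^*$. Consequently

$$
\limsup_n\int_{R_j^c}\Theta_n\le D^*-\int_{R_j}\Theta\longrightarrow0\qquad(j\to\infty).
$$

Since $|t|\le\psi(t)+1$, it follows that $S_n-\alpha_{S_n}\rightharpoonup S-\alpha$ on the whole space. Double centering proves item 1.

For item 2, $D_{p_n}(S_n)\le D_{p_n}(0)$ is bounded, so $S_n-\mathbb E_0S_n$ is bounded in $L^1$. By (4), $|\mathcal L_{p_n}(K)-\mathcal L_p(K)|\le2\|p_n-p\|_\infty\|K\|_1$ whenever the losses are finite. Hence $S_n-\mathbb E_0S_n$ is a minimizing sequence for $p$, and item 1 applies. ∎

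### B.3 Optimal scores are smooth

For an optimal score $S$, let $G=(G_1,\dots,G_r)$ be a basis of $\operatorname{Row}\bar S$. Define the *moment map*

$$
m_S(u)=\mathbb E_Y[p_uG]=\mathbb E[G(Y)\mid U=u].
$$

It is smooth, and is defined up to an element of $GL_r$. Call two smooth maps on $\mathcal M_X$ *equivalent* if they have the same fibers and their differentials have the same kernel at every point.

**Lemma 5.** Every optimal score agrees almost everywhere with a smooth function of $(u,v)$. The map $u\mapsto S(u,\cdot)$ is equivalent to $m_S$.

*Proof.* Write $\bar S=\langle F,G\rangle$, and make the following choices.

- If $r=d$, use (3) to set $s_0=c'$, $T=G+w$ and $\theta=F+z$.
- If $r<d$, set $s_0=b$, $T=(G,1)$ and $\theta=(F,a+c)$.

In both cases $S=s_0(y)+\langle\theta(x),T(y)\rangle$, and the coordinates of $T$ are linearly independent. Replacing $\theta$ by any integrable $\theta'$ gives a score $S'\in\mathcal S_d$.

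*Each row solves a convex problem.* Put $s_t=s_0+\langle t,T\rangle$, fix $\beta=\beta_S$, and define

$$
\begin{aligned}
R_u(t)&=\min_{\alpha\in\mathbb R}\mathbb E_Y\big[p_u\psi(\ell_u-s_t+\alpha)+p_u\psi(\ell_u-s_t+\beta)\big]\\
&=\Phi(t)-2\langle t,\eta(u)\rangle+\gamma(u).
\end{aligned}
$$

Here $\Phi(t)=\log\mathbb E_Ye^{s_t}+\mathbb E_Ye^{s_t-\beta}$, $\eta(u)=\mathbb E_Y[p_uT]$, and $\gamma$ is bounded. By (5),

$$
\mathbb ER_U(\theta'(X))\ge D_p(S')\ge D_p(S)=\mathbb ER_U(\theta(X)).
$$

Choose countably many $t$ for which the points $(t,\Phi(t))$ are dense in the finite part of the graph of $\Phi$. For each of them, replace $\theta$ by $t$ on the set where this lowers $R_U$. The inequality above shows that this set is null. Hence $\theta(X)$ minimizes $R_U$ almost surely.

*Boundedness.* Linear independence of $T$ gives, uniformly in $u$,

$$
R_u(t)\ge c_p\big(\|\ell_u-s_t+\beta\|_1-1\big)\ge c_1\|t\|-C_1,\qquad c_1>0.
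$$

Also $\sup_uR_u(t_0)<\infty$ for any $t_0$ with $\Phi(t_0)<\infty$. So $\theta$ is essentially bounded, and hence so are $F$ and $a$. By symmetry, so are $G$ and $b$. Therefore $S,\beta,s_0$ and $T$ are bounded.

*Smoothness.* Now $\Phi$ is smooth everywhere, and $\nabla^2\Phi(t)\succeq\mathbb E_Y[TT^\top e^{s_t-\beta}]\succ0$. Thus $\nabla\Phi$ is a diffeomorphism onto an open set, and

$$
\nabla\Phi(\theta(X))=2\eta(U)\quad\text{almost surely}.
$$

For almost every $u$, the point $2\eta(u)$ lies in the image under $\nabla\Phi$ of a fixed closed ball. By continuity this holds for every $u$. So $\theta$ has the smooth version $(\nabla\Phi)^{-1}\circ2\eta$.

Finally, $\eta$ equals $m_S+w$ or $(m_S,1)$, and $t\mapsto s_t$ is injective and affine. This proves the equivalence. Smoothness of the factors in $v$ follows by symmetry. ∎

### B.4 From scores to encoders

**Lemma 6.** Let $p\not\equiv1$.

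1. A triple is a minimizer if and only if its score is optimal. Every optimal score of rank at most $d$ is the score of a minimizer.
2. A reduced minimizer with score $S$ has $f(X)=\hat f(U)$, with $\hat f$ smooth and equivalent to $m_S$.
3. A minimizer with $\operatorname{rank}\bar S=d$ is reduced.

*Proof.* There are bounded centered $\phi,\chi$ with $\mathbb E_0[p\phi\chi]>0$. Then $\mathcal L_p(\epsilon\phi\chi)<0$ for small $\epsilon>0$, so optimal scores are nonconstant. A nonzero kernel $\langle F,G\rangle$ with $\mathbb R^d$-valued factors is the score of $(F,G,1/(\mathbb E\|F\|\,\mathbb E\|G\|))$.

Let $S$ be optimal. If $\operatorname{rank}\bar S=d$, some $S+t$ has rank $d$ by Lemma 2. Otherwise

$$
\bar S+(t+a)(t+b)/t=S+(t-c)+ab/t
$$

has rank at most $d$. Since $a,b$ are bounded, its loss tends to $\mathcal L_p(S)$ as $t\to\infty$. Thus the infimum of (1) is $\mathcal L_p(S)$, which proves item 1.

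For a reduced minimizer, $z\mapsto\langle z,g(\cdot)\rangle$ is injective on the common span. So $f(x)$ is an injective linear function of the row $S(x,\cdot)$, and Lemma 5 gives item 2. In item 3, both spans are $\mathbb R^d$. ∎

## Appendix C. Proof of Theorem 2

Fix $d$. The proof has four steps.

- **Step 1:** generically, optimal scores use all $d$ coordinates.
- **Step 2:** the projection selected by a convex value function avoids null sets.
- **Step 3:** generic moment maps inherit the properties of typical linear projections.
- **Step 4:** generically, the optimal score is unique up to a constant.

### C.1 Proof of Step 1

We first show that certain perturbations of the law cannot move an optimal score without raising its centered rank.

**Lemma 7.** Let $S^0$ be optimal for $p$, with $q=e^{S^0}\in\mathcal P$ and $\operatorname{rank}\bar S^0=r$. Let $h=\sum_i\phi_i(u)\chi_i(v)$ be a finite sum, where $\phi_i\perp\operatorname{Col}\bar S^0$ and $\chi_i\perp\operatorname{Row}\bar S^0$ in $L^2$ are smooth and centered. Fix $t\in(0,1]$ and put

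$$
p^s=(1-t)p+tq+sh.
$$

For small $|s|$, every optimal score $S$ for $p^s$ with $\operatorname{rank}\bar S\le r$ equals $S^0$ up to a constant.

*Proof.* Let $\delta=\|\bar S-\bar S^0\|_1$. We have $\mathbb E_0[hS^0]=0$, $\mathcal L_p(S)\ge\mathcal L_p(S^0)$ and $\mathcal L_{p^s}(S)\le\mathcal L_{p^s}(S^0)$. So (4) and Lemma 3 give

$$
t\,c_q\,\psi(\delta/4)\le tD_q(S)\le2|s|\,|\mathbb E_0[h\bar S]|\le2|s|\,\|h\|_\infty\delta. \tag{6}
$$

Since $\psi(z)/z$ is positive and increasing on $(0,\infty)$, we get $\delta\to0$ as $s\to0$, uniformly in $S$.

Let $F,G$ be bases of $\operatorname{Col}\bar S^0$ and $\operatorname{Row}\bar S^0$. The $(r+1)\times(r+1)$ matrix of moments of $\bar S$ against $(F,\phi_i)$ and $(G,\chi_i)$ is singular. It has the form

$$
\begin{pmatrix}B&0\\0&0\end{pmatrix}+O(\delta),
$$

with $B$ fixed and invertible. Its Schur complement vanishes, so $\mathbb E_0[\phi_i\chi_i\bar S]=O(\delta^2)$.

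Now (6) gives $c\delta^2\le tD_q(S)\le C|s|\delta^2$ with constants $c,C>0$. For small $|s|$ this forces $\delta=0$ and $D_q(S)=0$. Lemma 3(1) finishes the proof. ∎

**Lemma 8.** The set $\mathcal P_d$ of $p$ for which every optimal score has $\operatorname{rank}\bar S=d$ is open and dense.

*Proof.* The complement is closed by Lemma 4(2). Suppose that it contains a nonempty open set $\mathcal N$. Among all $p\in\mathcal N$ and their optimal scores of centered rank below $d$, choose $p$ and $S$ with the largest centered rank $r$.

*Normalization.* Both $S^0=S-\alpha_S$ and $S^1=S-\beta_S$ lie in $\mathcal S_d$. By (4),

$$
\mathcal L_p(S^0)+\mathcal L_p(S^1)=2\mathcal L_p(S)+\mathbb E\beta_{S^0}+\mathbb E\alpha_{S^1}.
$$

The last two terms are nonpositive by Jensen's inequality, because $\mathbb Ee^{\beta_{S^0}}=\mathbb Ee^{\alpha_{S^1}}=1$. Optimality of $S$ therefore forces $S^0$ to be optimal and $\beta_{S^0}\equiv0$. Also $\alpha_{S^0}\equiv0$, so $q=e^{S^0}\in\mathcal P$.

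*An admissible line.* Let $a,b$ be the one-variable terms of $S^0$. If $a\notin\operatorname{Col}\bar S^0$, let $\phi$ be the component of $a$ orthogonal to that space. Otherwise let $\phi$ be any nonzero smooth centered function orthogonal to it. Choose $\chi$ from $b$ in the same way, and put $h=\phi\chi$.

For every real $\lambda$, the kernel $\bar S^0+\lambda h+a$ has all its $x$-factors in $\operatorname{Col}\bar S^0+\mathbb R\phi$. This space has dimension $r+1\le d$. The symmetric statement holds with $b$. By Lemma 2, $S^0+\lambda h\in\mathcal S_d$.

*Contradiction.* Take $t>0$ and then $|s|$ so small that $p^s\in\mathcal N$. By the choice of $r$, the law $p^s$ has an optimal score of centered rank at most $r$. By Lemma 7, $S^0$ is optimal for $p^s$ for all small $s$. Hence

$$
0=\frac{d}{d\lambda}\Big|_{0}\mathcal L_{p^s}(S^0+\lambda h)=\frac{d}{d\lambda}\Big|_{0}\mathcal L_{p^0}(S^0+\lambda h)-2s\,\mathbb E_0h^2
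$$

for all small $s$. This is impossible, since $h\ne0$. ∎

### C.2 Proof of Step 2

**Lemma 9.** Let $J$ be finite and convex on an open convex set $\Omega\subset\mathbb R^{n\times n'}$, and let $N\subset\mathbb R^{n\times d}$ be Lebesgue null. For almost every $(A,K)\in\Omega\times\mathbb R^{n\times d}$, the gradient $M=\nabla J(A)$ exists and

$$
\operatorname{rank}(K^\top M)=d\quad\Longrightarrow\quad AM^\top K\notin N.
$$

*Proof.* Take $E$ from (F2), and let $\mathsf H$ be the derivative of $\nabla J$ at $A\in E$. The map $\Gamma(A,K)=A\,\nabla J(A)^\top K$ is differentiable relative to $E\times\mathbb R^{n\times d}$, with

$$
D\Gamma(\dot A,\dot K)=\dot AM^\top K+A(\mathsf H\dot A)^\top K+AM^\top\dot K.
$$

We claim that $D\Gamma$ is onto when $K^\top M$ has rank $d$. Let $W\in\mathbb R^{n\times d}$ be orthogonal to its range in the trace inner product, and put $B=KW^\top A$. Varying $\dot K$ and $\dot A$ gives, respectively,

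$$
W^\top AM^\top=0,\qquad WK^\top M+\mathsf HB=0.
$$

By the first equation, $\langle B,WK^\top M\rangle=\operatorname{tr}(KW^\top AM^\top KW^\top)=0$. The second then gives $\langle B,\mathsf HB\rangle=0$. Since $\mathsf H$ is positive semidefinite, $\mathsf HB=0$. Thus $WK^\top M=0$ and $W=0$, proving the claim.

Let $Z\subset E\times\mathbb R^{n\times d}$ be the set where the implication fails. At each $z\in Z$ there is a coordinate projection $\pi$ onto $\mathbb R^{nn'}$ such that $\Gamma_\pi=(\Gamma,\pi)$ has an invertible differential. So, for some integer $j$,

$$
\|\Gamma_\pi(z')-\Gamma_\pi(z)\|\ge\|z'-z\|/j\qquad\text{whenever }z'\in Z,\ \|z'-z\|<1/j.
$$

Split $Z$ according to $(\pi,j)$, and then into countably many pieces of diameter less than $1/j$. On each piece, $\Gamma_\pi$ has a Lipschitz inverse and takes values in the null set $N\times\mathbb R^{nn'}$. Hence each piece is null. ∎

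### C.3 Proof of Step 3

Call $\mathcal G\subset C^1(\mathcal M_X,\mathbb R^d)$ *typical* if it is open, is invariant under $GL_d$, and has the following property: for every smooth embedding $\phi:\mathcal M_X\to\mathbb R^n$, we have $L^\top\phi\in\mathcal G$ for almost every $L\in\mathbb R^{n\times d}$.

**Lemma 10.** If $\mathcal G$ is typical, then the set of $p\in\mathcal P_d$ such that $m_S\in\mathcal G$ for all optimal $S$ is open and dense in $\mathcal P$.

*Proof. Openness.* Let $p$ be in the set, let $p_n\to p$, and let $S_n$ be optimal for $p_n$. Eventually $p_n\in\mathcal P_d$. Along a subsequence, $\bar S_n\rightharpoonup\bar S$ with $S$ optimal for $p$.

Let $F$ be a basis of $\operatorname{Col}\bar S$. Then $G_n=\mathbb E_X[F\bar S_n]$ converges weakly to a basis $G$ of $\operatorname{Row}\bar S$. So $G_n$ is eventually a basis of $\operatorname{Row}\bar S_n$.

The maps $u\mapsto\mathbb E_Y[p_n(u,\cdot)G_n]$ converge pointwise to $m_S$ and are bounded in $C^2$. They therefore converge in $C^1$, and eventually lie in $\mathcal G$. Thus no sequence $p_n\to p$ can have $m_{S_n}\notin\mathcal G$ for all $n$.

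*Density.* Let $\mathcal N\subset\mathcal P_d$ be nonempty and open. Polynomials in the ambient coordinates are dense in $C^\infty$. Double centering is continuous and preserves polynomials, and $p=1+\bar p$ on $\mathcal P$. So $\mathcal N$ contains a polynomial $p^\circ$.

For $j\ge\max\{1,\deg p^\circ\}$, let $\phi$ and $\chi$ be column vectors of basis functions for the centered polynomials of degree at most $j$ on the two manifolds. The map $\phi$ is an embedding. Put

$$
M_j(S)=\mathbb E_0[S\,\phi\chi^\top].
$$

We claim that, for some $j$, the matrix $M_j(S)$ has rank $d$ for all optimal scores of all laws uniformly close to $p^\circ$. Otherwise there are $p_j\to p^\circ$ uniformly, with optimal scores $S_j$ satisfying $\operatorname{rank}M_j(S_j)<d$. A limit $S$ from Lemma 4 then has $\operatorname{rank}M_i(S)<d$ for every $i$. This gives $\operatorname{rank}\bar S<d$, contradicting $p^\circ\in\mathcal P_d$.

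Fix such a $j$. Write $p_A=1+\phi^\top A\chi$, and let $A$ range over a small ball $\Omega$ around the coefficient matrix of $p^\circ$. Choose $\Omega$ so that $p_A\in\mathcal N$ and the claim applies. By (4), with $\mathcal L_1$ the loss for $p\equiv1$,

$$
J(A):=-\tfrac12\min_{\mathcal S_d}\mathcal L_{p_A}=\sup_{S\in\mathcal S_d}\Big\{\langle A,M_j(S)\rangle-\tfrac12\mathcal L_1(S)\Big\}.
$$

So $J$ is finite and convex, and $M_j(S)$ is a subgradient at $A$ for every $S$ optimal for $p_A$. Where $J$ is differentiable, all these matrices equal $M=\nabla J(A)$, which has rank $d$. For such $A$, the matrix $K^\top M$ has rank $d$ for almost every $K$.

Apply Lemma 9 with $N=\{L:L^\top\phi\notin\mathcal G\}$. We obtain $A,K$ such that $K^\top M$ has rank $d$ and $L=AM^\top K\notin N$.

Let $S$ be any optimal score for $p_A$, and put $G=\mathbb E_X[K^\top\phi\,\bar S]$. Then $\mathbb E_Y[G\chi^\top]=K^\top M$ has rank $d$, so $G$ is a basis of $\operatorname{Row}\bar S$. In this basis,

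$$
m_S(u)=\mathbb E_Y[G\chi^\top]A^\top\phi(u)=K^\top MA^\top\phi(u)=L^\top\phi(u).
$$

Hence $m_S\in\mathcal G$. Together with Lemma 8, this proves density. ∎

For $m\in C^1(\mathcal M_X,\mathbb R^d)$, define the closed sets

$$
\begin{aligned}
C(m)&=\{u:\operatorname{rank}Dm(u)<\min\{d,k_X\}\},\\
B_\epsilon(m)&=\{u:m(u')=m(u)\text{ for some }u'\text{ with }\|u'-u\|\ge\epsilon\}.
\end{aligned}
$$

**Lemma 11.** For every $\epsilon>0$, the following sets are typical:

1. $\{m:\mu(C(m))<\epsilon\}$;
2. $\{m:\mu(B_\epsilon(m))<\epsilon\}$, if $d>k_X$;
3. the set of embeddings, if $d>2k_X$.

*Proof.* Invariance is clear, and embeddings of a compact manifold form a $C^1$-open set. Suppose $m_n\to m$ in $C^1$. A point in infinitely many $C(m_n)$ lies in $C(m)$. By compactness, the same holds for $B_\epsilon$. The reverse Fatou lemma then gives openness in items 1 and 2.

For each $u$, the matrix $L^\top D\phi(u)$ has full rank for almost every $L$. Fubini's theorem gives item 1.

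Next let $e:Z\to\mathbb R^n\setminus\{0\}$ be smooth, with $\dim Z<d$. The set $\{(z,L):L^\top e(z)=0\}$ is a manifold of dimension $\dim Z+nd-d<nd$. So, for almost every $L$, the map $L^\top e$ has no zero.

For item 2, apply this to $u'\mapsto\phi(u')-\phi(u)$ on $\mathcal M_X\setminus\{u\}$, and use Fubini's theorem in $u$. For item 3, apply it to $\phi(u')-\phi(u)$ on distinct pairs, and to $D\phi(u)\xi$ on unit tangent vectors. ∎

### C.4 Proof of Step 4

Let $h_1,h_2,\dots$ enumerate the products of a centered monomial in $u$ and a centered monomial in $v$. Let $\mathcal Q_{ij}$ be the set of $p$ for which any two optimal scores satisfy $|\mathbb E_0[h_i(S-S')]|<1/j$.

This set is open by Lemma 4(2). It is dense because the concave function $s\mapsto\min\mathcal L_{p+sh_i}$ is differentiable outside a countable set. Where it exists, the derivative equals $-2\mathbb E_0[h_iS]$ for every optimal $S$.

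For $p\in\bigcap_{i,j}\mathcal Q_{ij}$, any two optimal scores have $\bar S=\bar S'$. Their midpoint then lies in $\mathcal S_d$. Strict convexity of $\psi$ in (5) forces $S-\alpha_S=S'-\alpha_{S'}$ and $S-\beta_S=S'-\beta_{S'}$. Hence $S-S'$ is constant.

### C.5 Conclusion

Let $\mathcal P_*$ be the intersection, over all $d$, of the following open dense sets: $\mathcal P_d$, the $\mathcal Q_{ij}$, and the sets given by Lemmas 10 and 11 with $\epsilon=1/2,1/3,\dots$, for both modalities. Let $p\in\mathcal P_*$.

By Lemmas 2, 4 and 6, a minimizer exists. Every minimizer is reduced, and its $\hat f$ is smooth and equivalent to $m_S$.

Since $\mu(C(m_S))=0$, Lemma 1 gives item 1. Item 3 follows from Lemma 11(3).

If $d>k_X$, then $\mu(B_\epsilon(m_S))\le\mu(B_{1/j}(m_S))<1/j$ for all large $j$. So $\hat f$ is injective on a Borel set of full measure, and its inverse there is Borel by the Lusin–Souslin theorem. The model gives $X\perp\!\!\!\perp Y\mid U$ and $I(X;Y)=I(U;V)$, which proves item 2.

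By Step 4 and Lemma 2(2), all minimizers have the same score, and it has rank $d$. A shortest factorization is unique up to $GL_d$, which proves item 4.

For fixed $d$, existence, the formulas for $\mathrm{ID}$ and item 3 use only finitely many of the open dense sets, because $\epsilon=1/2$ suffices for Lemma 1. ∎

Finally, suppose the minimal loss equaled $-2I(X;Y)$ for some $d$. Then $\ell\in\mathcal S_d$ by Lemma 3. So $\ell$ would be optimal in $\mathcal S_{d+1}$ with centered rank at most $d$, contradicting $p\in\mathcal P_{d+1}$.

## Appendix D. Proof of Theorem 3

**Item 1.** If $\mathcal I_X(u)[\xi,\xi]=0$, then $\partial_\xi p_u=0$, so $Dm_S(u)\xi=0$. Lemmas 1 and 6 give the claim.

**Item 2.** Polynomials approximate $\ell$ uniformly, so $\min_{\mathcal S_d}D_p\to0$ as $d\to\infty$. By Lemma 3, $\|\bar S-\bar\ell\|_1\to0$ uniformly over optimal scores.

Let $\delta_S(w)$ be the $L^1(\nu)$ distance from $w$ to $\operatorname{Row}\bar S$. This is a seminorm bounded by $\|w\|_1$. Along any sequence of optimal scores with $d\to\infty$, we have $\int\delta_S(\bar\ell_u)\,d\mu\to0$. Equicontinuity in $u$ gives $\delta_S(\bar\ell_u)\to0$ for every $u$.

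Hence $\delta_S\to0$ on the closed span of the $\bar\ell_u$, uniformly on its compact subsets. In particular,

$$
\epsilon_d:=\sup_{S\text{ optimal}}\ \sup_{u,\ \|\xi\|=1}\delta_S(\partial_\xi\bar\ell_u)\longrightarrow0.
$$

Suppose $Dm_S(u)\xi=0$. Then $\partial_\xi p_u$ is orthogonal to $\operatorname{Row}\bar S$ and to constants. With $C$ depending only on $p$,

$$
\mathcal I_X(u)[\xi,\xi]=\int\partial_\xi\bar\ell_u\,\partial_\xi p_u\,d\nu\le C\epsilon_d\|\xi\|^2. \tag{7}
$$

Fix $u$ where $\mathcal I_X$ has rank $k_X^*$. Once $C\epsilon_d$ is below its least positive eigenvalue, (7) gives $\operatorname{rank}Dm_S(u)\ge k_X^*$. Thus $\mathrm{ID}(f)=k_X^*$.

Under the additional hypotheses, (7) makes $m_S$ an immersion for large $d$. Let $\rho$ be the intrinsic distance between $u$ and $u'$. Since $u\mapsto p_u$ is an injective immersion of a compact manifold into $L^2(\nu)$, we have $\|p_u-p_{u'}\|_2\ge c\rho$ for some $c>0$. Integrating along paths gives $\delta_S(\bar\ell_u-\bar\ell_{u'})\le\epsilon_d\rho$. If $m_S(u)=m_S(u')$, then

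$$
\frac{c^2\rho^2}{\max p}\le\int(\ell_u-\ell_{u'})(p_u-p_{u'})\,d\nu=\int(\bar\ell_u-\bar\ell_{u'})(p_u-p_{u'})\,d\nu\le C\epsilon_d\rho^2.
$$

For large $d$ this forces $u=u'$. So $m_S$ and $\hat f$ are embeddings.

**Item 3.** Suppose that a minimizing sequence has $\tau_n\ge\tau_0>0$ along a subsequence. Its scores have rank at most $d$ and $L^1$ norm at most $1/\tau_0$. Lemmas 4(1) and 6 then produce a minimizer.

By Lemmas 2 and 6, a minimizer exists exactly when some optimal score has $r+i_a+i_b\le d$. Within $\mathcal S_d$, this inequality fails exactly under (2). ∎

## Appendix E. Proofs of the remaining results

### E.1 Proof of Proposition 1

For item 1, let $\iota$ be a Borel isomorphism from $\mathbb R^d$ onto a coordinate axis. Take $h=\iota\circ f$ and $\phi=\iota^{-1}$.

For item 2, the law of each of $Z,\xi,\xi'$ is isomorphic modulo null sets to Lebesgue measure on $[0,1]$. Composing encoders with these three isomorphisms identifies the attainable joint laws with those for three independent uniform variables, whatever $k^*$ is. ∎

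### E.2 Proof of Corollary 1

**Lemma 12.** Put $\kappa(\tau)=d\log(2e(2+1/\tau))+\sqrt d$. For any joint law and any triple, $\mathcal L\ge-2\kappa(\tau)$. If $\mathcal L\le0$, then

$$
\mathbb E\big[\sigma(f(X),g(\tilde Y))-\sigma(f(X),g(Y))\big]_+\le\tau\big(2\kappa(\tau)+\log2\big).
$$

*Proof.* Normalize the expected norms to one. Write $\mathcal L=\mathbb ER+\mathbb ER'$, where

$$
R=\log\mathbb E_{\tilde Y}e^{\langle f(X),\,g(\tilde Y)-g(Y)\rangle/\tau}
$$

and $R'$ is symmetric. Let $Q=\lfloor g(Y)/\tau\rfloor\in\mathbb Z^d$, with mass function $\pi$. Restricting $\tilde Y$ to the cell of $Y$ gives $R\ge\log\pi(Q)-\sqrt d\,\|f(X)\|$.

Each coordinate of $Q$ has mean absolute value at most $1+1/\tau$. Comparison with a geometric law bounds its entropy by $\log(2e(2+1/\tau))$. Thus the negative parts satisfy $\mathbb ER_-,\mathbb ER'_-\le\kappa(\tau)$, which proves the first claim.

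If $\mathcal L\le0$, then $\mathbb ER_+\le2\kappa(\tau)$. By Jensen's inequality, the left side of the second claim is at most $\tau\,\mathbb E\log(1+e^R)\le\tau(\mathbb ER_++\log2)$. ∎

To construct sequences as in the corollary, take smooth partitions of unity $\{\varphi_i\}$ with shrinking supports and let $\epsilon\to0$ in

$$
p(u,v)=\epsilon+(1-\epsilon)\sum_i\frac{\varphi_i(u)\varphi_i(v)}{\int\varphi_i\,d\mu}.
$$

Then approximate these laws by elements of the dense set $\mathcal P_*$.

Now take any sequence as in the statement. By Fubini's theorem there is a linear functional $\omega$ such that $\omega(U)$ is atomless, and we scale it so that $|\omega|\le1$ on $\mathcal M_X$. Use $(\cos\omega,\sin\omega)$ for both encoders. For fixed $\tau$, its loss converges as $n\to\infty$ to

$$
2\,\mathbb E\log\mathbb E_{\tilde U}e^{(\cos\omega(U-\tilde U)-1)/\tau}.
$$

This decreases to $-\infty$ as $\tau\downarrow0$. So the minimal losses tend to $-\infty$. Lemma 12 gives $\tau_n\to0$ and the similarity bound, and Theorem 2 gives the dimensions. ∎

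### E.3 Proof of Proposition 2

**Item 1.** At output dimension $2k_X+1$, some moment map $u\mapsto\mathbb E[G(Y)\mid U=u]$ is injective. If $X\perp\!\!\!\perp Y\mid f(X)$, this conditional expectation is a function of $f(X)$. Then $\hat f$ must be injective on a set of full measure.

If $d<k_X$, then $\hat f$ is a submersion on some open set, and Fubini's theorem rules this out. If $d=k_X$, the image has interior, so by Sard's theorem it contains a regular value. A map from a closed manifold to $\mathbb R^{k_X}$ has mod 2 degree zero, so this value has at least two preimages. Two disjoint open sets are then mapped diffeomorphically onto the same set, which again rules it out.

**Item 2.** Use uniform marginals on the torus, and let

$$
q\propto\exp\sum_{j=1}^{d/2}\cos j(u_1-v_1),\qquad p=q+s\sum_{i=2}^k\cos(u_i-v_i).
$$

For small $s\ne0$, we have $p\in\mathcal P$, the map $u\mapsto p_u$ is injective, and its $k$ partial derivatives are linearly independent.

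The score $\log q$ is optimal for $q$ and has centered rank $d$. By Lemma 7 with $t=1$, for small $s$ every optimal score for $p$ is $\log q$ up to a constant. By Lemmas 2 and 6, minimizers exist, and each $\hat f$ is a nonconstant smooth function of $u_1$ alone.

**Item 3.** Here $\ell=\langle u,v\rangle-\Lambda(u)-\Lambda(v)+\text{const}$, where $\Lambda(u)=\log\int_{[0,1]^k}e^{\langle u,v\rangle}dv$ is strictly convex. So $\bar\ell$ has rank $k=d-1$, and its row and column spaces consist of affine functions.

Thus $\ell\in\mathcal S_d$. By Lemma 3 it is the only optimal score up to constants. It satisfies (2), since $\Lambda$ is not affine. ∎
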